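\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumptions}[Theorem]{Assumptions}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\EP}{\mathcal{E}^2}
\newcommand{\Ver}{\mathrm{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Recovering a generic network from one spectrum under dynamic time-delayed boundary conditions}
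\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inverse spectral problem for diffusion on a finite connected simple graph with dynamic, time-delayed vertex conditions. Assume that the delay is non-trivial, that the optical lengths of the edges are rationally independent, and that no cycle has a Dirichlet eigenvalue common to all its edges. For paths, cycles and stars, assume also an explicit generic condition on the endpoint values of the diffusion coefficients. We prove that, among all networks with the same number of vertices, the spectrum of the generator, counted with multiplicity, determines the graph, the $C^1$ diffusion coefficient of every edge, the vertex constants and the delay measure. The main step is to recover the Weyl matrix from its eigenvalues. Examples show that neither the delay nor the condition on cycles can be dropped.
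\end{abstract}

\section{Introduction}\label{SEC:Intro}

Diffusion equations on networks whose vertices have their own dynamics arise, for instance, in models of neurons, and are well understood by semigroup methods, see, e.g., \cite{BZM,MugB,MugR}. Cordoni and Di Persio \cite{CDP} let each vertex also respond to its own past, through a measure $\mu$. Their treatment of the stochastic equation and of its control rests on an operator $\AAA$, which acts on the edges, the vertices and the vertex histories. The eigenvalues of $\AAA$ are the complex rates of the exponential solutions of the unperturbed system. We ask how much of the network these rates determine.

Without delay, one spectrum carries limited information. On an interval, two spectra are in general needed to recover one coefficient \cite{Borg}, and the coefficients with a given spectrum form an infinite dimensional set \cite{PT}. On a graph with rationally independent edge lengths, one spectrum determines the metric graph when the operator is the free Laplacian, see \cite{GS,KN} and also \cite{KPS}. The uniqueness theorems that we know for arbitrary variable coefficients start from larger data, namely Weyl functions, a Dirichlet-to-Neumann map or several spectra, see, e.g., \cite{BW,Yur} and the monograph \cite{Kur}.

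Two lines of work are closer to our question. Bondarenko \cite{Bon} showed that, on an interval, one spectrum can determine the potential when a boundary condition contains known entire functions of the spectral parameter. Buterin \cite{But} recovers operators on graphs from two spectra when a delay acts in the space variable. A new difficulty arises when the same time delay acts at all the vertices: the characteristic function sees the Weyl matrix only through its eigenvalues. These are $n$ unlabelled functions, where $n$ is the number of vertices, whereas there may be $n(n-1)/2$ unknown coefficients. Indeed, the eigenvalues of Weyl matrices have been used to construct isospectral graphs \cite{KM}.

In the present work we show that one spectrum is nevertheless enough. We assume a non-trivial delay, rationally independent optical lengths, and that no cycle has a Dirichlet eigenvalue common to all its edges. For paths, cycles and stars we add a generic condition on the endpoint values of the coefficients. Then the spectrum of $\AAA$ determines the graph, all the coefficients and the delay measure, among all networks on simple graphs with the same number of vertices. The coefficients are only of class $C^1$, and the competing network need not be generic. If the delay measure is known, then the number of vertices need not be, and finitely many eigenvalues may be missing.

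The proof has two parts. First, the delay and the edges contribute entire functions of different growth, which allows us to separate them. Second, we prove that the eigenvalues of the Weyl matrix determine the matrix itself. This second result, Theorem \ref{THM:Weyl}, needs neither a delay nor the condition on Dirichlet eigenvalues. We use the familiar description of high frequencies by a linear flow on a torus \cite{BG}. That description only captures leading terms, so we apply it again to the \emph{normalized difference} of two Weyl matrices, and obtain an exact identity.

The paper is organized as follows: Sec.~\ref{SEC:GF} contains the setting and the main theorem; in Sec.~\ref{SEC:Spec} we compute the spectrum and separate the delay from the diffusion; in Sec.~\ref{SEC:Weyl} we recover the Weyl matrix; in Sec.~\ref{SEC:App} we complete the proof and give two counterexamples.

\section{General framework}\label{SEC:GF}

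Let $\GG$ be a finite connected graph without loops or multiple edges. It has vertices $\Ver_1,\dots,\Ver_n$, $n\geq2$, and edges $e_1,\dots,e_m$, each parametrized by $[0,1]$. We write $\Gamma_\alpha$ for the set of indices of the edges incident to $\Ver_\alpha$. A \emph{network} $\Net=(\GG,c,b,\mu)$ consists of such a graph, strictly positive functions $c_j\in C^1([0,1])$, real numbers $b_\alpha$, and a finite real Borel measure $\mu$ on some interval $[-r,0]$. An atom of $\mu$ at $0$ can be absorbed into the $b_\alpha$, so we always take $\mu(\{0\})=0$.

The deterministic system of \cite{CDP} is
\begin{equation}\label{EQN:Sys}
\begin{cases}
\dot u_j(t,x)=(c_ju_j')'(t,x)\,,\qquad x\in(0,1)\,,\\[1ex]
u_j(t,\Ver_\alpha)=d^\alpha(t)\,,\qquad j\in\Gamma_\alpha\,,\\[1ex]
\dot d^\alpha(t)=-\sum_{j\in\Gamma_\alpha}c_j(\Ver_\alpha)\partial_{\mathrm n}u_j(t,\Ver_\alpha)+b_\alpha d^\alpha(t)+\int_{-r}^0d^\alpha(t+\theta)\mu(d\theta)\,,
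\end{cases}
\end{equation}
where $\partial_{\mathrm n}u_j$ equals $-u_j'$ at $x=0$ and $u_j'$ at $x=1$. We weight the flux by $c_j$, in agreement with the sesquilinear form and the final example of \cite{CDP}. Denote the flux term, with its sign, by $Cu$, and put $B=\diag(b_\alpha)$. On the complex space $\EP=(L^2(0,1))^m\times\CC^n\times L^2([-r,0];\CC^n)$, the generator is
\[
\AAA(u,d,\eta)=\Big(\big((c_ju_j')'\big)_j\,,\ Cu+Bd+\int_{-r}^0\eta\,d\mu\,,\ \eta'\Big)\,.
\]
Its domain consists of the triples with $u_j\in H^2$, $\eta\in H^1$, $\eta(0)=d$, and $u_j(\Ver_\alpha)=d^\alpha$ for $j\in\Gamma_\alpha$. By the \emph{spectrum of $\Net$} we mean that of $\AAA$, with algebraic multiplicities.

Two networks are \emph{isomorphic} if they differ only by relabelling vertices and edges and by reversing the parametrization of some edges. Their delay measures are compared as measures on $(-\infty,0]$.

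We define the \emph{optical lengths} and the \emph{endpoint weights} by
\[
\ell_j:=\int_0^1\frac{dx}{\sqrt{c_j(x)}}\,,\qquad w_{j\alpha}:=\sqrt{c_j(\Ver_\alpha)}\,,\quad j\in\Gamma_\alpha\,.
\]
We also write $\ell=(\ell_1,\dots,\ell_m)$, $w_j^0=\sqrt{c_j(0)}$ and $w_j^1=\sqrt{c_j(1)}$. The \emph{Dirichlet eigenvalues} of $e_j$ are the eigenvalues of $u\mapsto(c_ju')'$ with $u(0)=u(1)=0$.

\begin{Assumptions}\label{ASS}
\leavevmode
\begin{description}
\item[(i)] $\mu\neq0$.
\item[(ii)] The numbers $\ell_1,\dots,\ell_m$ are linearly independent over $\mathbb Q$.
\item[(iii)] No cycle of $\GG$ has a Dirichlet eigenvalue common to all its edges.
\item[(iv)] If $\GG$ is a star with $m\geq3$, then $w_j^0\neq w_j^1$ for some $j$. If $\GG$ is a path or a cycle, with its edges numbered and oriented consecutively, then $\prod_jw_j^0\neq\prod_jw_j^1$. If $\GG$ is a cycle, then moreover the $m$ jumps $w_j^1-w_{j+1}^0$ are not all equal.
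\end{description}
\end{Assumptions}

\begin{Remark}
Condition (iii) is empty for trees, and (iv) is empty unless $\GG$ is a path, a cycle or a star. Replacing $c_j$ by $t_jc_j$ multiplies $\ell_j$ by $t_j^{-1/2}$ and the Dirichlet eigenvalues by $t_j$. Hence, whatever the $c_j$ are, (ii) and (iii) hold for the rescaled coefficients for almost every $t\in(0,\infty)^m$. Both are countable intersections of open conditions, and (iv) is open and dense. Thus, on every graph, (ii)--(iv) define a dense $G_\delta$ set of positive $C^1$ coefficients.
\end{Remark}

In what follows a tilde marks the objects associated with a second network.

\begin{Theorem}\label{THM:Main}
Let $\Net$ satisfy Assumptions \ref{ASS}, and let $\tilde\Net$ be an arbitrary network. Suppose that one of the following holds:
\begin{description}
\item[(a)] $\tilde n=n$, and the two spectra coincide;
\item[(b)] $\tilde\mu=\mu$, and the two spectra coincide outside a bounded set.
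\end{description}
Then $\Net$ and $\tilde\Net$ are isomorphic.
\end{Theorem}

\section{On the spectrum of the infinitesimal generator}\label{SEC:Spec}

Let $\varphi_j(x,\lambda)$ and $\chi_j(x,\lambda)$ solve $(c_ju')'=\lambda u$, with $(u,c_ju')$ equal at $x=0$ to $(1,0)$, resp.\ $(0,1)$. Put $s_j(\lambda):=\chi_j(1,\lambda)$. The zeros of $s_j$ are the Dirichlet eigenvalues of $e_j$, and they are simple and negative. The matrix which sends the endpoint values of a solution to its fluxes $c_j\partial_{\mathrm n}u$ is
\begin{equation}\label{EQN:Mj}
M_j(\lambda)=\frac1{s_j(\lambda)}\begin{pmatrix}\varphi_j(1,\lambda)&-1\\-1&(c_j\chi_j')(1,\lambda)\end{pmatrix}.
\end{equation}
At a zero of $s_j$ the Wronskian identity gives $\varphi_j(1)(c_j\chi_j')(1)=1$. Hence each residue of $M_j$ has rank one and non-zero entries.

We regard a $2\times2$ matrix attached to an edge as an $n\times n$ matrix supported on the two ends of that edge. The \emph{Weyl matrix} $M$, the \emph{symbol} $N$ and the function $S$ are defined by
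\[
M:=\sum_jM_j-B\,,\qquad
N(x):=\sum_j\frac1{\sin x_j}\begin{pmatrix}w_j^0\cos x_j&-\sqrt{w_j^0w_j^1}\\-\sqrt{w_j^0w_j^1}&w_j^1\cos x_j\end{pmatrix},\qquad S:=\prod_js_j\,,
\]
where now $x\in\CC^m$. We also set
\[
Q(k):=k^{-1}M(-k^2)\,,\qquad \sigma_j(k):=k\sqrt{w_j^0w_j^1}\,s_j(-k^2)\,.
\]

\begin{Lemma}\label{LEM:Asy}
The functions $s_j$, $\varphi_j(1,\cdot)$, $(c_j\varphi_j')(1,\cdot)$ and $(c_j\chi_j')(1,\cdot)$ are entire of order at most $1/2$, and
\begin{equation}\label{EQN:Sin}
\sigma_j(k)=\sin k\ell_j+o\big(e^{\ell_j|\im k|}\big)\,,\qquad|k|\to\infty\,.
\end{equation}
As $\lambda\to\infty$ in a sector $|\arg\lambda|\leq\vartheta<\pi$, we have, for a constant $C_0>0$,
\begin{equation}\label{EQN:Sector}
M_j(\lambda)=O(|\lambda|^{1/2})\,,\qquad S(\lambda)\sim C_0\lambda^{-m/2}e^{(\ell_1+\dots+\ell_m)\sqrt\lambda}\,.
\end{equation}
If $t_\nu\to+\infty$ and $t_\nu\ell\to x^0$ modulo $2\pi$, then
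\begin{equation}\label{EQN:Lim}
Q(t_\nu+\zeta)\to N(x^0+\zeta\ell)\,,
\end{equation}
locally uniformly in $\zeta\in\CC$ away from the poles of the limit.
\end{Lemma}
\begin{proof}
We drop the index $j$, and put $y=\int_0^xc^{-1/2}$ and $\rho=c^{1/4}$. For $\lambda=-k^2$, the vector $Y=(\rho u,\,cu'/(k\rho))^T$ satisfies
\[
\frac{dY}{dy}=\begin{pmatrix}0&k\\-k&0\end{pmatrix}Y+a(y)\begin{pmatrix}1&0\\0&-1\end{pmatrix}Y\,,\qquad a:=\frac{d\log\rho}{dy}\in C([0,\ell])\,.
\]
For $a=0$ the fundamental matrix $\Phi_0(y)$ is a rotation through the angle $ky$. The first iterate in Duhamel's formula is $\int_0^ya(y')\Phi_0(y-2y')\,dy'\,\diag(1,-1)$. Approximating $a$ by $C^1$ functions and integrating by parts, we see that it is $o(e^{y|\im k|})$, uniformly in $y$. By Gronwall's lemma, the fundamental matrix at $y=\ell$ is $\Phi_0(\ell)+o(e^{\ell|\im k|})$. This gives \eqref{EQN:Sin}. It also shows that $\sqrt{w^1/w^0}\,\varphi(1)$ and $\sqrt{w^0/w^1}\,(c\chi')(1)$ equal $\cos k\ell$ up to the same error. The other claims follow.
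\end{proof}

Put $\hat\mu(\lambda):=\int e^{\lambda\theta}\mu(d\theta)$. This function is entire of exponential type, is bounded in the closed right half-plane, and tends to $0$ as $\lambda\to+\infty$.

\begin{Proposition}\label{PRO:Char}
The function $D(\lambda,z):=S(\lambda)\det(z+M(\lambda))$ is a polynomial in $z$ whose coefficients are entire of order at most $1/2$. The spectrum of $\Net$ consists of the zeros of
\[
\Delta(\lambda):=D\big(\lambda,\lambda-\hat\mu(\lambda)\big)\,,
\]
and the algebraic multiplicity of an eigenvalue is the order of the zero.
\end{Proposition}
\begin{proof}
We use the characteristic matrix argument of \cite{KVL}. Let $\mathcal T(\lambda)$ send $(u,d,\eta)\in(H^2)^m\times\CC^n\times H^1$ to the expression $(\lambda-\AAA)(u,d,\eta)$, together with the $2m+n$ numbers $u_j(\Ver_\alpha)-d^\alpha$ and $\eta^\alpha(0)-d^\alpha$. Then $\mathcal T(\lambda)$ is invertible exactly on the resolvent set of $\AAA$, and the Jordan chains of $\mathcal T$ are those of $\AAA$.

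Take as new variables the functions $\lambda u_j-(c_ju_j')'$ and $\lambda\eta-\eta'$, and the values $u_j(0)$, $(c_ju_j')(0)$, $d$, $\eta(0)$. This change of variables is entire and invertible. It makes $\mathcal T$ block triangular, with an identity block and a square matrix of size $2m+2n$. Such a reduction preserves the lengths of Jordan chains, so the multiplicity is the order of the zero of the determinant of this matrix.

After eliminating $u_j(0)$ and $\eta(0)$, the unknowns $(c_ju_j')(0)$ enter the continuity conditions at $x=1$ through the block $\diag(s_j)$. The Schur complement of this block is $z+M(\lambda)$, with $z=\lambda-\hat\mu(\lambda)$. Hence the determinant is $\pm\Delta$. Treating $z$ as a free variable in the same matrix proves the first claim.
\end{proof}

We will use two classical facts repeatedly, see \cite{Boas}. An entire quotient of entire functions of order at most $1/2$ has order at most $1/2$. An entire function of exponential type zero which is bounded on a line is constant. In particular, if $\mu\neq0$, then $\hat\mu$ has positive exponential type.

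\begin{Proposition}\label{PRO:Sep}
Under the hypotheses of Theorem \ref{THM:Main}, we have $\tilde n=n$, $\tilde\mu=\mu$ and
\begin{equation}\label{EQN:Iso}
\det\big(z+M(\lambda)\big)\equiv\det\big(z+\tilde M(\lambda)\big)\,.
\end{equation}
\end{Proposition}
\begin{proof}
By Hadamard's theorem, $\Pi\Delta=e^{a\lambda}\tilde\Pi\tilde\Delta$ with non-zero polynomials $\Pi$ and $\tilde\Pi$, which are constant in case (a). By \eqref{EQN:Sector}, $\Delta\sim\lambda^nS$ in the closed right half-plane, so that $\log|\Delta|=O(|\lambda|^{1/2})$ there for large $|\lambda|$. The same holds for $\tilde\Delta$. Hence $a=0$.

\emph{Case (b).} Write $\Pi D-\tilde\Pi\tilde D=\sum_pE_p(\lambda)z^p$. This polynomial vanishes at $z=\lambda-\hat\mu(\lambda)$. Suppose that it is not zero, and let $E_q$ be its leading coefficient. Then $q\geq1$, and $E_q\cdot(\lambda-\hat\mu)$ is a root of a monic polynomial whose coefficients have order at most $1/2$. So this product has order at most $1/2$, and hence so does $\hat\mu$. This contradicts (i). Therefore $\Pi D=\tilde\Pi\tilde D$. Comparing degrees in $z$ and dividing by the leading coefficients, we obtain $\tilde n=n$ and \eqref{EQN:Iso}.

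\emph{Case (a).} It suffices to prove that $\tilde\mu=\mu$. We have $\Delta=C_1\tilde\Delta$ for a constant $C_1$, so $S/(C_1\tilde S)\to1$ as $\lambda\to+\infty$. By \eqref{EQN:Sector}, this limit holds in every sector $|\arg\lambda|\leq\vartheta<\pi$. Let $A$ be the holomorphic $n$-th root of $S/(C_1\tilde S)$, defined off the negative axis, which tends to $1$ in these sectors. Put
\[
F:=\lambda-\hat\mu+\tfrac1n\tr M\,,\qquad M^\circ:=M-\tfrac1n\tr M\,.
\]
Then
\begin{equation}\label{EQN:FF}
\det(\tilde F+\tilde M^\circ)=A^n\det(F+M^\circ)\,.
\end{equation}

Let $r_0>0$ be the exponential type of $\hat\mu$. By the Ahlfors--Heins theorem \cite[Ch.~7]{Boas}, $R^{-1}\log|\hat\mu(Re^{i\vartheta})|\to r_0|\cos\vartheta|$ as $R\to\infty$, for almost every $\vartheta\in(\pi/2,\pi)$. Fix such a ray. On it, $|F|$ grows exponentially, and $|\tilde F|\sim|F|$ by \eqref{EQN:FF} and \eqref{EQN:Sector}. Since $M^\circ$ and $\tilde M^\circ$ have trace zero, on this ray
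\[
\big(\tilde F/(AF)\big)^n=1+O\big(|\lambda|\,|F|^{-2}\big)\,.
\]
By continuity there is an $n$-th root of unity $\omega$ such that $E:=\tilde F-\omega AF$ is $O(|\lambda|/|F|)$ on the ray.

The function $E/(1+\lambda)$ is holomorphic and of exponential type in the sector $-\pi/2\leq\arg\lambda\leq\vartheta$. It is bounded in the right half-plane and on the ray, hence in the whole sector by the Phragm\'en--Lindel\"of principle. In particular it is bounded in the half-plane $\vartheta-\pi\leq\arg\lambda\leq\vartheta$, and it decays exponentially on half of the boundary. Its logarithmic integral therefore diverges, and $E\equiv0$.

Thus $\tilde F/F$ is a meromorphic function on $\CC$ whose $n$-th power is $S/(C_1\tilde S)$. Any $n$ edges of $\GG$ contain a cycle, so by (iii) the zeros of $S$ have order less than $n$. Hence $\tilde F/F$ has no zeros. Its reciprocal is entire, has order at most $1/2$ and is bounded on the imaginary axis, so it is constant. Letting $\lambda\to+\infty$ gives $\tilde F=F$, that is,
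\[
\hat\mu-\hat{\tilde\mu}=\tfrac1n\tr(M-\tilde M)\,.
\]
The left-hand side is therefore entire of order at most $1/2$, which forces $\mu-\tilde\mu=0$.
\end{proof}

\section{The Weyl matrix and its eigenvalues}\label{SEC:Weyl}

Throughout this section $\Net$ satisfies (ii) and (iv) of Assumptions \ref{ASS}, and $\tilde\Net$ is any network for which \eqref{EQN:Iso} holds. We begin with three results on the symbol.

\begin{Proposition}\label{PRO:Graph}
After relabelling and reorienting $\tilde\Net$, the two networks have the same graph, optical lengths and endpoint weights. In particular $\tilde N=N$.
\end{Proposition}
\begin{proof}
Choose $t_\nu\to\infty$ such that $t_\nu\ell$ and $t_\nu\tilde\ell$ tend to $0$ modulo $2\pi$. By \eqref{EQN:Lim}, the matrices $N(\zeta\ell)$ and $\tilde N(\zeta\tilde\ell)$ have the same characteristic polynomial. Their traces are combinations, with positive coefficients, of the functions $\cot\zeta\ell_j$, resp.\ $\cot\zeta\tilde\ell_j$. Cotangents with distinct periods are linearly independent, as their first positive poles show. So the two sets of lengths coincide.

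By (ii), the residue of $N(\zeta\ell)$ at $\pi/\ell_j$ has rank one. The residue of $\tilde N(\zeta\tilde\ell)$ has the same eigenvalues. It is a sum of positive semidefinite rank one matrices with distinct supports, one for each edge of length $\ell_j$. Hence there is exactly one such edge, and we may assume $\tilde\ell=\ell$. By Kronecker's theorem and analyticity, $N(x)$ and $\tilde N(x)$ have the same characteristic polynomial for all $x$.

Now let each $x_j$ tend to $\pm i\infty$. The limits of $N$ are the matrices $i\diag(\sum_{j\in\Gamma_\alpha}\varsigma_jw_{j\alpha})$ with $\varsigma\in\{\pm1\}^m$. Hence $\sum_\alpha\exp(t\sum_{j\in\Gamma_\alpha}\varsigma_jw_{j\alpha})$ is the same for both networks. So is the coefficient of $\prod_{j\in I}\varsigma_j$ in this function of $\varsigma$, namely
\[
F_I(t)=\sum_{\alpha:\ \Gamma_\alpha\supset I}\ \prod_{j\in I}\sinh(tw_{j\alpha})\prod_{j\in\Gamma_\alpha\setminus I}\cosh(tw_{j\alpha})\,.
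\]
If $m=1$, then $F_{\{1\}}$ determines the unordered pair of weights, and we are done. Let $m\geq2$. The function $F_I$ is non-zero exactly when the edges in $I$ have a common vertex. The maximal such sets are the $\Gamma_\alpha$ of the vertices of degree at least two. An edge lying in only one of them ends in a leaf. This determines the graph.

The lowest Taylor coefficients of $F_{\{j\}}$ and $F_{\{i,j\}}$ give the sums $w_j^0+w_j^1$ and the products $w_{i\alpha}w_{j\alpha}$ for distinct $i,j\in\Gamma_\alpha$. By connectedness, if one endpoint weight is the same in both networks, then all are. At a vertex of degree at least three, the products determine the weights.

It remains to consider a path or a cycle on which every weight differs from its counterpart. At a vertex of degree two, $F_{\{i,j\}}$ determines the unordered pair of weights, so the two weights are exchanged. Since the sums $w_j^0+w_j^1$ are preserved, there is $\delta\neq0$ such that
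\[
\tilde w_j^0=w_j^0+\delta\,,\qquad\tilde w_j^1=w_j^1-\delta\,,\qquad w_j^1-w_{j+1}^0=\delta\,,
\]
wherever these are defined. For a cycle this contradicts (iv). For a path, the equality of $F_{\{1\}}$ reads $\sinh t(w_1^0+\delta)=\sinh tw_1^0+\sinh t\delta$. Its cubic term gives $w_1^0\,\delta\,\tilde w_1^0=0$, which is impossible.
\end{proof}

For a square matrix $K$ of size $n$, let
\[
J(K):=\big((K^p)_{\alpha\alpha}\big)_{0\leq p\leq n-1,\ 1\leq\alpha\leq n}\,.
\]
This is the Jacobian of the functions $\tr K^{p+1}/(p+1)$ with respect to the diagonal entries of $K$. We call $K$ \emph{regular} if $\det J(K)\neq0$, and we use the same term for matrices of other sizes.

\begin{Proposition}\label{PRO:Jac}
The function $\det J(N(x))$ does not vanish identically.
\end{Proposition}
\begin{proof}
By the spectral theorem, a real symmetric matrix is regular exactly when its eigenvalues are simple and the entrywise squares $u^2$ of its eigenvectors span the whole space. Since $\det J$ is a homogeneous polynomial, it suffices to find one regular limit of scalar multiples of matrices $N(x)$. Letting the $x_j$ tend to $0$ or $\pi$ at suitable rates, we obtain as such limits all the matrices
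\begin{equation}\label{EQN:Cone}
\sum_jy_j\psi_j\psi_j^T\,,\qquad y_j\geq0\,,\qquad\psi_j=\sqrt{w_{j\alpha}}\,\ee_\alpha\mp\sqrt{w_{j\beta}}\,\ee_\beta\,.
\end{equation}
Here $\alpha,\beta$ are the ends of $e_j$, the $\ee_\alpha$ are the coordinate vectors, and each sign may be chosen freely.

Consider a subtree of $\GG$. Number its vertices $0,\dots,q$ so that each $i\geq1$ has a parent $i^-<i$. Let $\psi_i$, taken with the minus sign, correspond to the edge from $i$ to $i^-$, and put
\[
L:=\sum_{i=1}^q\epsilon^i\psi_i\psi_i^T\qquad\text{on }\RR^{q+1}\,.
\]
The kernel of $L$ is spanned by a positive vector $h$ independent of $\epsilon$. The sum of the first $i$ terms has its smallest non-zero eigenvalue of order $\epsilon^i$, while the other terms are $O(\epsilon^{i+1})$. So, as $\epsilon\downarrow0$, the non-zero eigenvalues $z_1>\dots>z_q$ of $L$ are simple, and suitably scaled eigenvectors $u_i$ tend to the Gram--Schmidt orthogonalization of $\psi_1,\dots,\psi_q$:
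\begin{equation}\label{EQN:GS}
u_i\to u_i^*:=(h_0,\dots,h_{i-1},-P_i/h_i,0,\dots,0)\,,\qquad P_i:=\sum_{l<i}h_l^2\,.
\end{equation}

\emph{Step 1: some edge has $w_j^0\neq w_j^1$.} Take a spanning tree containing it, so that $h$ is not constant. Choose the numbering with $h_0=\max h$ and $h_1<h_0$. Then $P_i>h_i^2$ for every $i\geq1$. Let $X$ be orthogonal to $h^2$ and to all the $(u_i^*)^2$, and put $\Sigma_i=\sum_{l<i}X_lh_l^2$. By \eqref{EQN:GS},
\[
\Sigma_{i+1}=\big(1-h_i^4/P_i^2\big)\Sigma_i\quad(1\leq i\leq q)\,,\qquad\Sigma_{q+1}=0\,.
\]
So all the $\Sigma_i$ vanish, and $X=0$. Hence $L$ is regular for small $\epsilon$.

From now on $w_j^0=w_j^1$ for every $j$. Then $h=\one=(1,\dots,1)$ for every subtree, and by (iv) $\GG$ is not a path, a cycle or a star.

\emph{Step 2: a perturbation criterion.} For a vector $g$ write $\bar g_i=\frac1i\sum_{l<i}g_l$. Define $\xi$ by $\xi_0=0$, $\xi_1=1$ and
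\begin{equation}\label{EQN:Rec}
\xi_i-\bar\xi_i=\frac{i+1}{i-1}\,(\xi_{i^-}-\bar\xi_i)\,,\qquad2\leq i\leq q\,.
\end{equation}
Let $V$ be a real symmetric matrix such that
\begin{equation}\label{EQN:Crit}
\langle\xi-\bar\xi_{q+1}\one,V\one\rangle\neq0\,.
\end{equation}
We claim that, for small fixed $\epsilon$, any real symmetric family $L+tV+O(t^2)$ is regular for small $t>0$.

Its eigenvalues are simple, and its eigenvectors are $u_i+o(1)$ and $\one-tL^+V\one+o(t)$, where $L^+$ is the pseudoinverse of $L$. The squares of an orthonormal basis add up to $\one$. It therefore suffices to show that $\one$, $L^+V\one$ and $u_2^2,\dots,u_q^2$ span $\RR^{q+1}$. A vector orthogonal to them has the form $Lg$, with $g\perp\one$ and
\begin{equation}\label{EQN:LinSys}
\langle g,V\one\rangle=0\,,\qquad z_i^{-1}\langle Lg,u_i^2\rangle=0\quad(2\leq i\leq q)\,.
\end{equation}
Let $T_l$ consist of the vertex $l$ and its descendants. Summing $Lu_i=z_iu_i$ over $T_l$ expresses the flux of $u_i$ through the edge from $l$ to $l^-$ as $z_i\sum_{v\in T_l}u_i(v)$. Consequently
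\[
z_i^{-1}\langle Lg,u_i^2\rangle=\sum_{l=1}^q(g_l-g_{l^-})\big(u_i(l)+u_i(l^-)\big)\sum_{v\in T_l}u_i(v)\,.
\]
Now let $\epsilon\downarrow0$, so that $u_i\to u_i^*=(1,\dots,1,-i,0,\dots,0)$. The terms with $l>i$ disappear. The middle factor becomes $2$ for $l<i$, and $1-i$ for $l=i$. The limit is therefore
\[
2\langle g,u_i^*\rangle+i(i+1)(g_i-g_{i^-})=i\big[(i-1)(g_i-\bar g_i)-(i+1)(g_{i^-}-\bar g_i)\big]\,.
\]
By \eqref{EQN:Rec} and \eqref{EQN:Crit}, the limit of the system \eqref{EQN:LinSys} has only the zero solution in $\one^\perp$. The same is then true for small $\epsilon$, which proves the claim.

\emph{Step 3: $\GG$ contains a cycle.} A shortest cycle has no chord, so some vertex outside it is adjacent to it. Call this vertex $0$, and number the cycle $1,\dots,q$ starting from a neighbour of $0$. For the path $0,1,\dots,q$, equation \eqref{EQN:Rec} gives $\xi_i=i$. The matrix $V=(\ee_1+\ee_q)(\ee_1+\ee_q)^T$ satisfies \eqref{EQN:Crit}, because $\xi_1+\xi_q-2\bar\xi_{q+1}=1$. Thus $K=L+tV$ is regular and positive definite on these $q+1$ vertices, and it has the form \eqref{EQN:Cone}.

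Next add a vertex adjacent to those already used. The matrix $K\oplus0$ is regular. Giving the connecting edge a small coefficient $y_j>0$ preserves regularity and restores positive definiteness. By induction we reach all the vertices.

\emph{Step 4: $\GG$ is a tree.} It is not a star, so a longest path starts with four vertices $v,p,p',p''$. All the neighbours of $p$ other than $p'$ are leaves. We apply Step 2 to $\GG-v$, with $p=0$ and $p'=1$.

First number the rest of the branch at $p$ containing $p'$. At each stage, among the numbered vertices of this branch which still have an unnumbered neighbour, choose as parent one with the least value of $\xi$. By \eqref{EQN:Rec},
\[
\bar\xi_{i+1}=\bar\xi_i+\frac{\xi_{i^-}-\bar\xi_i}{i-1}\,.
\]
By induction, every eligible parent has $\xi\geq\bar\xi_i$, and $\bar\xi_i\leq\bar\xi_{i+1}\leq\xi_{i^-}\leq\xi_i$. So the mean is at least $1/2$ when this branch is complete. Each remaining vertex has parent $0$ and index $i\geq3$, and so multiplies the mean by $(i-2)/(i-1)$. Hence $\bar\xi_{q+1}>0=\xi_0$, and $V=w\,\ee_0\ee_0^T$ satisfies \eqref{EQN:Crit}, where $w$ is the endpoint weight of the edge from $p$ to $v$.

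For purely imaginary $x$, the matrix $iN(x)$ is real symmetric. Let $x_j\to i\infty$ on the edge from $p$ to $v$, and take the other $x_j$ to be suitable positive multiples of $it$. Then $t\,iN(x)$ becomes
\[
\big(L+tV+O(t^2)\big)\oplus(tw)\,.
\]
The first block is regular for small $t>0$. Its only small eigenvalue is $tw/(n-1)+o(t)$, which differs from $tw$. Hence the direct sum is regular.
\end{proof}

The next result says that the off-diagonal entries of the symbol cannot be rescaled isospectrally, to first order, without creating new poles on the diagonal.

\begin{Proposition}\label{PRO:Rigid}
Let $\kappa\in\CC^m$, with $\sum_j\kappa_j=0$ if $\GG$ is a path. Let $H(x)$ be a symmetric matrix whose off-diagonal entries are those of $N(x)$, multiplied by $\kappa_j$ on the edge $e_j$. Suppose that each $H_{\alpha\alpha}(x)\prod_{j\in\Gamma_\alpha}\sin x_j$ is holomorphic near $x=0$, and that $\tr H\equiv\tr(HN)\equiv0$. Then $\kappa=0$.
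\end{Proposition}
\begin{proof}
Let $e_j$ have ends $\alpha,\beta$, and put $R_{j\alpha}:=(x_jH_{\alpha\alpha})|_{x_j=0}$. From $\tr H=0$ we get $R_{j\alpha}=-R_{j\beta}$. The two sides have denominators $\prod_{i\in\Gamma_\alpha\setminus\{j\}}x_i$ and $\prod_{i\in\Gamma_\beta\setminus\{j\}}x_i$. These are coprime, because there are no multiple edges. So $R_{j\alpha}$ is holomorphic near $0$, and hence so is $H_{\alpha\alpha}-\sum_{j\in\Gamma_\alpha}R_{j\alpha}/x_j$. Writing $R_{j\alpha}(0)=w_{j\alpha}\tau_{j\alpha}$, we have
\begin{equation}\label{EQN:T1}
w_{j\alpha}\tau_{j\alpha}+w_{j\beta}\tau_{j\beta}=0\,.
\end{equation}
The homogeneous part of degree $-2$ in $\tr(HN)=0$ is
\[
\sum_\alpha\Big(\sum_{j\in\Gamma_\alpha}\frac{w_{j\alpha}\tau_{j\alpha}}{x_j}\Big)\Big(\sum_{j\in\Gamma_\alpha}\frac{w_{j\alpha}}{x_j}\Big)+2\sum_j\frac{\kappa_jw_j^0w_j^1}{x_j^2}=0\,.
\]
Comparing coefficients and using \eqref{EQN:T1}, we obtain
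\begin{equation}\label{EQN:T2}
2\kappa_j=\tau_{j\alpha}+\tau_{j\beta}\,,\qquad\tau_{i\alpha}+\tau_{j\alpha}=0\quad\text{for distinct }i,j\in\Gamma_\alpha\,.
\end{equation}
By connectedness, it suffices to show that one of the $\tau_{j\alpha}$ vanishes. At a vertex of degree at least three this follows from \eqref{EQN:T2}.

On a path or a cycle, let $\tau$ be the value at the beginning of $e_1$, and $\tau'$ the value at the end of $e_m$. Equations \eqref{EQN:T1} and \eqref{EQN:T2} give $\tau'=-\tau\prod_j(w_j^0/w_j^1)$. We also have $\tau+\tau'=0$: on a cycle this is part of \eqref{EQN:T2}, and on a path $\tau+\tau'=2\sum_j\kappa_j$. By (iv), $\tau=0$.
\end{proof}

\subsection{Uniqueness for the Weyl matrix}

We identify the two graphs as in Proposition \ref{PRO:Graph}, and put
\[
f_j:=\frac{\sigma_j}{\tilde\sigma_j}-1\,,\qquad\text{so that}\qquad(\tilde Q-Q)_{\alpha\beta}=f_j\,Q_{\alpha\beta}
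\]
when $e_j$ has ends $\alpha,\beta$. Equation \eqref{EQN:Iso} reveals the Dirichlet eigenvalues, but not directly the edges to which they belong. We first show that this ambiguity is sparse enough to make the $f_j$ vary slowly along a suitable sequence.

\begin{Lemma}\label{LEM:Slow}
There are $t_\nu\to+\infty$ such that, for every $j$ with $f_j\not\equiv0$, we have $f_j(t_\nu)\neq0,\infty$ and $f_j(t_\nu+\zeta)/f_j(t_\nu)\to1$, locally uniformly in $\zeta\in\CC$.
\end{Lemma}
\begin{proof}
The poles of $M$ are exactly the zeros of $S$. Since $M$ is real symmetric on the real axis, they are the real points near which its eigenvalues are unbounded. Thus $S$ and $\tilde S$ have the same set of zeros.

By \eqref{EQN:Sin} and Rouch\'e's theorem, the large zeros of both $\sigma_j$ and $\tilde\sigma_j$ have the form $\pi q/\ell_j+o(1)$, one for each integer $q$ of large modulus. If the two zeros with index $q$ differ, then the one of $\tilde\sigma_j$ is a zero of some $\sigma_i$ with $i\neq j$. In that case $q\ell_i/\ell_j$ is within $o(1)$ of an integer. By (ii) and Weyl's equidistribution theorem, these $q$ have density zero.

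So $f_j$ has $o(R)$ poles in $|k|\leq R$, while $\sigma_j$ and $\tilde\sigma_j$ have $2\ell_jR/\pi+o(R)$ common zeros there. Suppose that $f_j\not\equiv0$, and let $\mathfrak n(R)$ count the zeros of $\sigma_j-\tilde\sigma_j$ in this disc. By \eqref{EQN:Sin} and Jensen's formula,
\[
\int_1^R\frac{\mathfrak n(t)}t\,dt\leq\frac{2\ell_jR}\pi+O(1)\,.
\]
The common zeros exhaust this bound up to $o(R)$. Hence $f_j$ also has only $o(R)$ zeros in $|k|\leq R$.

As a function of $k^2$, $f_j$ is a quotient of entire functions of order at most $1/2$. Hadamard's theorem therefore gives, uniformly for $|k|\leq3R$,
\begin{equation}\label{EQN:LogDer}
\frac{f_j'(k)}{f_j(k)}=\sum_{|a|\leq6R}\frac{\pm1}{k-a}+o(1)\,,
\end{equation}
where $a$ runs over the zeros and poles, with multiplicity. Indeed, the omitted terms are $O(R\sum_{|a|>6R}|a|^{-2})=o(1)$.

We use the following classical inequality, see \cite[Sec.~5.6]{BE}: for any $K$ complex numbers $a$, the set of real $t$ with $|\sum_a(t-a)^{-1}|>\epsilon$ has measure $O(K/\epsilon)$, with an absolute constant. Also $\int_\RR\sum_a\min(1,|t-a|^{-2})\,dt\leq4K$. In \eqref{EQN:LogDer} we have $K=o(R)$. So, if $\epsilon=\epsilon(R)\to0$ slowly enough, there is $t\in[R,2R]$ such that, for all the relevant $j$,
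\[
\Big|\sum_{|a|\leq6R}\frac{\pm1}{t-a}\Big|\leq\epsilon\,,\qquad\sum_{|a|\leq6R}\frac1{|t-a|^2}\leq\epsilon\,.
\]
For bounded $\zeta$ and large $R$, the sum in \eqref{EQN:LogDer} at $k=t+\zeta$ then has modulus at most $\epsilon+2|\zeta|\epsilon$. Integrating in $\zeta$ proves the lemma.
\end{proof}

\begin{Theorem}\label{THM:Weyl}
Let $\Net$ satisfy (ii) and (iv) of Assumptions \ref{ASS}, and let $\tilde\Net$ be any network for which \eqref{EQN:Iso} holds. Then, after relabelling and reorienting, $\tilde\GG=\GG$ and $\tilde M=M$.
\end{Theorem}
\begin{proof}
Take $t_\nu$ as in Lemma \ref{LEM:Slow}, and pass to a subsequence with $t_\nu\ell\to x^0$ modulo $2\pi$. By \eqref{EQN:Iso} we have $\tr\tilde Q^{p+1}=\tr Q^{p+1}$, that is,
\begin{equation}\label{EQN:Diff}
\tr\Big[(\tilde Q-Q)\int_0^1\big(Q+s(\tilde Q-Q)\big)^p\,ds\Big]=0\,,\qquad p=0,\dots,n-1\,.
\end{equation}
We view \eqref{EQN:Diff} as a linear system for the diagonal entries of $\tilde Q-Q$. At $k=t_\nu+\zeta$ its matrix tends to $J(N(x^0+\zeta\ell))$, by \eqref{EQN:Lim} and Proposition \ref{PRO:Graph}. By Proposition \ref{PRO:Jac} and Kronecker's theorem, the limit is finite and invertible outside a discrete set $Z\subset\CC$.

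If all the $f_j$ vanish identically, the system is homogeneous. Then $\tilde Q=Q$ on an open set, hence everywhere. It remains to exclude the other case.

Suppose that some $f_j\not\equiv0$, and put $\delta_\nu:=\max_j|f_j(t_\nu)|>0$. Along a subsequence,
\[
\delta_\nu^{-1}f_j(t_\nu+\zeta)\to\kappa_j\,,\qquad\max_j|\kappa_j|=1\,,
\]
locally uniformly in $\zeta$. Let $H(x)$ have the off-diagonal entries described in Proposition \ref{PRO:Rigid}, and the diagonal entries determined by
\[
\tr(HN^p)=0\,,\qquad p=0,\dots,n-1\,.
\]
By Proposition \ref{PRO:Jac}, $H$ is well defined and its entries are quotients of trigonometric polynomials. Dividing \eqref{EQN:Diff} by $\delta_\nu$, we find
\[
\delta_\nu^{-1}(\tilde Q-Q)(t_\nu+\zeta)\to H(x^0+\zeta\ell)\,,
\]
locally uniformly outside $Z$.

Fix $\alpha$, and put $Y(x):=H_{\alpha\alpha}(x)\prod_{j\in\Gamma_\alpha}\sin x_j$. On any fixed disc the functions $f_j(t_\nu+\zeta)$ have no poles for large $\nu$. Hence
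\[
\delta_\nu^{-1}(\tilde Q-Q)_{\alpha\alpha}(t_\nu+\zeta)\prod_{j\in\Gamma_\alpha}\sigma_j(t_\nu+\zeta)
\]
is holomorphic on that disc. By the maximum principle, the convergence of these functions extends across $Z$. So $Y(x^0+\zeta\ell)$ is entire.

Ritt's theorem \cite{Ritt} states that an entire quotient of two finite exponential sums with constant coefficients is again such a sum. Write $Y=U/V$ with trigonometric polynomials $U$ and $V$. Then $U=VW$ on the line $x^0+\zeta\ell$, for an exponential sum $W$. This identity remains true if we keep only the terms of $W$ with frequencies in $\ZZ\ell_1+\dots+\ZZ\ell_m$. By (ii), it then lifts to an identity between trigonometric polynomials in $x$. Thus $Y$ is a trigonometric polynomial, and in particular it is holomorphic near $0$.

Finally, suppose that $\GG$ is a path. At any pole, the non-zero residues of the $M_j$ have linearly independent ranges. So the order of a zero of $S$ is the rank of the residue of $M$, which is determined by \eqref{EQN:Iso}. Hence $\prod_j(1+f_j)=S/\tilde S$ is constant, and the constant is $1$ by \eqref{EQN:Sin}. Moreover $f_j(t_\nu+i)\to0$ by \eqref{EQN:Sin}, so $\delta_\nu\to0$. Expanding the product at $t_\nu$ gives $\sum_j\kappa_j=0$.

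All the hypotheses of Proposition \ref{PRO:Rigid} now hold. It gives $\kappa=0$, a contradiction.
\end{proof}

\section{Application to the inverse spectral problem}\label{SEC:App}

It remains to split the diagonal of $M$ into the contributions of the individual edges. Here condition (iii) plays the role of the disjointness hypothesis in the three spectra theorem \cite{GeSi}.

\begin{proof}[Proof of Theorem \ref{THM:Main}]
By Proposition \ref{PRO:Sep} and Theorem \ref{THM:Weyl}, we may assume that $\tilde\mu=\mu$, $\tilde\GG=\GG$ and $\tilde M=M$. The off-diagonal entries give $\tilde s_j=s_j$ for every $j$.

Fix a zero of $S$. By (iii), the edges whose $s_j$ vanishes there form a forest. At a leaf of this forest, only one edge $e_j$ contributes to the diagonal residue of $M$. Thus the residues of $M_j$ and $\tilde M_j$ share one diagonal entry and their off-diagonal entry. Both are symmetric, of rank one, and have non-zero entries, so they are equal. Removing this edge and repeating, we find that $M_j$ and $\tilde M_j$ have the same residues for all $j$.

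Therefore $\tilde M_j-M_j$ is entire of order at most $1/2$. It is $O(|\lambda|^{1/2})$ on the imaginary axis, by \eqref{EQN:Sector}. It vanishes at $0$, because $\varphi_j=c_j\chi_j'=1$ for $\lambda=0$. Dividing by $\lambda$, we conclude that $\tilde M_j=M_j$.

The substitution $\xi=\int_0^xc_j^{-1}$ turns $(c_ju')'=\lambda u$ into the equation $u_{\xi\xi}=\lambda c_ju$ of a string whose mass function is $x(\xi)$. Krein's uniqueness theorem, see \cite{KK,KW}, states that the length and the mass function of a string are determined by its Weyl function, which here is $\chi_j(1,\lambda)/\varphi_j(1,\lambda)$. By \eqref{EQN:Mj}, the two networks have the same function $x(\xi)$, and so $\tilde c_j=c_j$. Finally, $B=\sum_jM_j-M=\tilde B$.
\end{proof}

The following examples use the Liouville transformation
\[
y=\int_0^xc^{-1/2}\,,\qquad\rho=c^{1/4}\,,\qquad v=\rho u\,.
\]
For $c\in H^2$, it turns $(cu')'=-\nu u$ into $-v''+qv=\nu v$ on $[0,\ell]$, with $q=\rho''/\rho$ and derivatives taken in $y$. Conversely, a positive $\rho\in H^2(0,\ell)$ with $\int_0^\ell\rho^2=1$ defines a coefficient $c=\rho^4\in C^1([0,1])$, through $x=\int_0^y\rho^2$.

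\begin{Example}[The delay cannot be dropped]
Take a single edge, $b=0$, $\mu=0$, and any positive $c\in C^2$ with $c(0)\neq c(1)$. Then (ii)--(iv) hold. We show that a continuum of non-isomorphic networks of the same kind have the same spectrum.

The Liouville transformation gives boundary conditions of the form
\[
v'(0)=(h_0-\gamma_0\nu)v(0)\,,\qquad-v'(\ell)=(h_1-\gamma_1\nu)v(\ell)\,,
\]
with $\gamma_0=\rho(0)^{-2}$ and $\gamma_1=\rho(\ell)^{-2}$. Let $0=\nu_0<\nu_1<\dots$ be the eigenvalues. Normalize the eigenfunctions $v_i$ so that $\int v_i^2+p_i+p_i'=1$, where $p_i=\gamma_0v_i(0)^2$ and $p_i'=\gamma_1v_i(\ell)^2$. For every problem of this form, Parseval's identity gives $\sum p_i=\sum p_i'=1$. Moreover the spectrum determines the products $p_ip_i'$ up to a common factor, because the Green function between the endpoints is the reciprocal of a characteristic function.

In our case $v_0=\rho/\sqrt3$, so $p_0=p_0'=1/3$. The ratios $p_i/p_i'$, $i\geq1$, are not all equal. Otherwise they would all equal $1$, the two diagonal entries of $(\lambda+M(\lambda))^{-1}$ would coincide, and \eqref{EQN:Lim} would give $c(0)=c(1)$. By the implicit function theorem, the equations
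\[
\sum_ip_ie^{t_i}=\sum_ip_i'e^{-t_i}=1
\]
have a non-constant curve of solutions through $0$, along which $t_0=0$ and at most three of the $t_i$ vary.

The norming constants are proportional to $1/p_i$. The characterization of spectral data in \cite{Gul} shows that finitely many of them can be replaced by arbitrary positive numbers. The result is a problem of the same form, with $\tilde q\in L^2$ and the same eigenvalues. Multiply them by $e^{-t_i}$. The identities above then give $\tilde p_i=p_ie^{t_i}$ and $\tilde p_i'=p_i'e^{-t_i}$. Hence the positive function $\tilde\rho=\sqrt3\,\tilde v_0$ satisfies
\[
\tilde\gamma_0\tilde\rho(0)^2=\tilde\gamma_1\tilde\rho(\ell)^2=\int_0^\ell\tilde\rho^2=1\,.
\]
It defines a network with $\tilde b=0$, $\tilde\mu=0$ and the same spectrum. The unordered pair of sequences $(p_i)$, $(p_i')$ is an isomorphism invariant, and the claim follows.
\end{Example}

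\begin{Example}[The condition on cycles cannot be dropped]
Let $\GG$ contain a cycle without being one, and fix any $b$ and $\mu\neq0$. Prescribe rationally independent optical lengths, and orient the edges of the cycle consecutively. On each of these edges take the constant potential $q=1-\pi^2/\ell_j^2$. Its Dirichlet eigenvalues are $1=\nu_1<\nu_2<\dots$, with normalized eigenfunctions $v_i$ and $v_1>0$.

Any positive boundary values define a positive solution of $\rho''=q\rho$. Put
\[
a_i=\big(\rho(0)v_i'(0),\,-\rho(\ell_j)v_i'(\ell_j)\big)^T\,.
\]
By Green's formula, the residue of $M_j$ at $-\nu_i$ is $-a_ia_i^T$, and
\begin{equation}\label{EQN:Mass}
\int_0^{\ell_j}\rho^2=\sum_i\nu_i^{-2}\langle a_i,\one\rangle^2\,.
\end{equation}
Normalize this integral to $1$, and increase the ratio $\rho(0)/\rho(\ell_j)$ from $1$. By continuity, we can make the squares of the two entries of $a_1$ differ by the same small $\delta>0$ on every edge of the cycle. With constant coefficients on the other edges, we get a network satisfying (i), (ii) and (iv).

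By \cite{PT}, there is a potential with the same Dirichlet spectrum for which $|v_1'(\ell_j)/v_1'(0)|$ takes any prescribed positive value, while these ratios are unchanged for $i\geq2$. The products $v_i'(0)v_i'(\ell_j)$ depend only on the spectrum. Keeping the boundary values of $\rho$, we can therefore exchange the two entries of $a_1$ and preserve all the other $a_i$. The sum \eqref{EQN:Mass} does not change, so this defines a coefficient $\tilde c_j$ on $[0,1]$, with $\tilde s_j=s_j$. Comparing residues and values at $0$, as in the proof of Theorem \ref{THM:Main}, we obtain
\[
\tilde M_j-M_j=\delta\Big(\frac1{\lambda+1}-1\Big)\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
These differences cancel around the cycle. Hence $\tilde M=M$ and $\tilde\Delta=\Delta$. An isomorphism would preserve the optical lengths, and would thus fix every edge and every vertex. Since $\tilde M_j\neq M_j$, the two networks are not isomorphic.
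\end{Example}

\begin{Remark}
We do not know whether condition (iv) can be removed. Nor do we treat competing networks in which the number of vertices and the delay measure both differ from those of $\Net$.
\end{Remark}

\end{document}
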